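# On Selecting the Largest of k Bounded Means by Rounding the Sample Totals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting the population with the largest mean from $k$ populations on $[0,1]$ under the indifference zone approach. Gupta and Hande (1990) obtained a maximin procedure by replacing every observation with a Bernoulli variable. We study the procedure that only rounds each sample total, at random, to an adjacent integer. Let $P^*>1/2$ and let the width of the indifference zone be at most $d_0<1$. Suppose that the $P^*$-condition can be met and that the sample size exceeds a bound depending only on $P^*$ and $d_0$. Then, for every $k$, the new procedure is exactly maximin. It also has a strictly larger probability of a correct selection at every configuration of the preference zone in which some population is not binary. The bound on the sample size is not computed. As a threshold valid for all $k$, the level $1/2$ cannot be lowered.

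**Key Words:** Selection and ranking, nonparametric, maximin, inadmissibility, Stein's method.

**AMS subject classification:** Primary 62F07. Secondary 62C20, 62C15.

## 1 Introduction

An experimenter who compares several treatments may know the range of the response and little else about its distribution. In the indifference zone approach of Bechhofer (1954), the best treatment must be selected with probability at least $P^*$ whenever it leads the others by at least $d$. For binary responses, selection by the largest number of successes was studied by Sobel and Huyett (1957) and Hall (1958). For its least favorable configuration see Eaton and Gleser (1989) and Wu and Chen (2026).

Gupta and Hande (1990) reduced bounded responses to binary ones. Their procedure $R_1$ replaces each observation $x\in[0,1]$ by a Bernoulli variable with mean $x$, and their main theorem says that $R_1$ is maximin. The same device yields the minimax regret rules of Schlag (2006) and Stoye (2009), and it remains the standard one; see Guggenberger and Huang (2025). For one observation per population, Bhaskara, Cutkosky, Kumar and Purohit (2026) proved that $R_1$ is admissible when the criterion is the expected selected mean.

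The device has a price: $R_1$ performs as if each population had the largest variance compatible with its mean. The guarantees we know for the alternatives are weaker. Gupta and Hande bound the error probability of their non-randomized version by twice that of $R_1$. Manski and Tetenov (2016) give large deviation bounds on the regret of the sample mean rule. For a single sample, Hoeffding (1963) compared convex functions of a bounded sum with those of a binomial variable, Bentkus (2004) compared the tails up to a constant factor, and Vlassis and Thomas (2026) established an exact test for the mean. Such results do not settle the selection problem. Its error probability is not convex in the totals, and a reduction of spread helps on one side of the mean but hurts on the other.

To formulate the problem, let $\Pi_1,\dots,\Pi_k$ be independent populations, with $n$ observations from each. The parameter of $\Pi_i$ is the expectation $\theta_i$ of a known function $g_i$ with infimum $0$ and supremum $1$. We regard the values of $g_i$ as the observations, so that $\Pi_i$ has a distribution $F_i$ on $[0,1]$ with mean $\theta_i$. We call $F_i$ *binary* if it is concentrated on $\{0,1\}$.

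Our procedure $R^*$ rounds each sample total once and selects the largest result. Theorem 3.1 shows that, for $P^*>1/2$, $d\le d_0<1$ and $n\ge n_0(P^*,d_0)$, it dominates $R_1$ on the whole preference zone whenever the $P^*$-condition can be met. This is an inequality between exact probabilities, and $n_0$ does not depend on $k$. Thus in this range $R_1$ is inadmissible, and the maximin value is attained by a rule that follows the sample means unless the two leading totals differ by less than $2$. Our proof gives no numerical value of $n_0$, and we do not claim that $R^*$ is maximin for every $n$.

Section 2 compares one rounded total with a binomial variable, using the binomial Stein equation (Stein, 1986; Ehm, 1991). Section 3 proves the main theorem and shows that the level $1/2$ is sharp. It also shows that for $k=2$ and $n\ge 2$ no non-randomized rule is maximin. Examples and an efficiency comparison are in Section 4.

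## 2 Rounded Totals

Let $X_1,\dots,X_n$, $n\ge2$, be independent with a common distribution on $[0,1]$ having mean $\theta$. Put
$$S=\sum X_i,\qquad T=\lfloor S+U\rfloor,\qquad \mu=n\theta,\qquad \sigma^2=n\theta(1-\theta),$$
where $U$ is an independent uniform variable on $(0,1)$. Let $B$ be binomial $(n,\theta)$, with mass function $b$, and write
$$H(j)=P(B\ge j),\qquad G(j)=P(B\le j),\qquad D(j)=P(B\ge j)-P(T\ge j).$$
Replacing each $X_i$ by $1-X_i$ replaces $T$ by $n-T$ in distribution. We call this *reflection*.

Write $S=m+u$ with $m$ an integer and $0\le u<1$, and define
$$q=\sum X_i(1-X_i)-u(1-u),\qquad a=\sum X_i(u-X_i)_+,\qquad a'=\sum(1-X_i)(X_i-u)_+ .$$
Let $q_i$ be the value of $q$ for the sample with $X_i$ deleted.

**Lemma 2.1:** We have $0\le q_i\le q$, $\ a+a'\le q$ and $\sum(q-q_i)\le2q$. If two observations lie in $(0,1)$, then $q>0$.

**Proof:** Direct calculation gives
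$$q-q_i=2X_i(u-X_i)_++2(1-X_i)(X_i-u)_+\ge0 .$$
Deleting observations one at a time shows that $q_i\ge0$. It also gives the last assertion, since $q=2\min\{xy,(1-x)(1-y)\}$ for a sample $(x,y)$.

Next, $q-a-a'=\sum\tau(X_i)-\tau(u)$, where $\tau(x)=\min\{x(1-u),u(1-x)\}$. This function is concave on $[0,1]$ and vanishes at both ends. Its periodic extension is therefore subadditive: use concavity at $x,y$ if $x+y\le1$, and at $1-x,1-y$ otherwise. Hence $a+a'\le q$, and $\sum(q-q_i)=2(a+a')\le 2q$. □

Put $\Lambda=Eq=\sigma^2-\operatorname{Var}T$. If the distribution is binary, then $T$ is binomial. **For the rest of this section we assume that it is not binary.** Then $0<\theta<1$ and $\Lambda>0$. Let $\tilde P$ be the probability measure with density $q/\Lambda$ relative to $P$, and let
$$\mathcal Af(t)=\theta(n-t)f(t+1)-(1-\theta)tf(t).$$

**Lemma 2.2:** Under $\tilde P$ there is a random variable $J\in\{\lfloor S\rfloor,\lceil S\rceil\}$ with $1\le J\le n-1$ such that, for every $f$,
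$$E\,\mathcal Af(T)=\Lambda\,\tilde E[f(J+1)-f(J)].\tag{1}$$

**Proof:** It suffices to take $f(t)=1\{t>s\}$ for integers $s\ge0$. Let $\rho(y)=\min\{1,(y-s+1)_+\}$ and
$$\alpha_s=\sum X_i\rho(S-X_i)-E[T1\{T>s\}\mid X],$$
$$\alpha'_s=E[(n-T)1\{T\ge s\}\mid X]-\sum(1-X_i)\rho(S-X_i).$$
By independence $E[(X_i-\theta)\rho(S-X_i)]=0$. Therefore $E\mathcal Af(T)=E[(1-\theta)\alpha_s+\theta\alpha_s']$.

Both $\alpha_s$ and $\alpha_s'$ vanish unless $s$ is $m$ or $m+1$. For $s=m$ we have $\rho(S-X_i)=1-(X_i-u)_+$, and so
$$\alpha_m=S-\sum X_i(X_i-u)_+-(m+1)u=q-a,\qquad \alpha_m'=a'.$$
For $s=m+1$ we have $\rho(S-X_i)=(u-X_i)_+$, and so
$$\alpha_{m+1}=a,\qquad \alpha'_{m+1}=(n-m-1)u-\sum(1-X_i)(u-X_i)_+=q-a'.$$
These four numbers are nonnegative by Lemma 2.1. Given the sample, let $J=s$ with probability $[(1-\theta)\alpha_s+\theta\alpha_s']/q$. These probabilities sum to one, and $J=m$ when $u=0$. Thus $E\mathcal Af(T)=\Lambda\tilde P(J=s)$. The left side is zero for $s=0$, because $ET=\mu$, and it is also zero for $s\ge n$. This completes the proof. □

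The next bounds resemble those obtained from bounded size bias couplings by Arratia and Baxendale (2015).

**Lemma 2.3:** For $0\le j<n$,
$$(1-\theta)(j+1)P(T\ge j+1)\le\theta(n-j)P(T\ge j),\tag{2}$$
$$\theta(n-j)P(T\le j)\le(1-\theta)(j+1)P(T\le j+1).\tag{3}$$
These inequalities also hold for binary distributions. Moreover,
$$\frac{\tilde P(S>y)}{y(y-1)b(y)}\quad\text{is nonincreasing for } y=2,\dots,n.\tag{4}$$

**Proof:** For $f(t)=1\{t>j\}$ we have $E\mathcal Af(T)\ge0$ by (1), with equality in the binary case. This gives (2), and (3) follows by reflection.

Let $f$ be nonnegative and nondecreasing. By Lemma 2.1 and independence,
$$\begin{aligned}E[q(S-2)f(S)]&\le\sum E[X_iq_if(S-X_i+1)]\\&=\frac{\theta}{1-\theta}\sum E[(1-X_i)q_if(S-X_i+1)]\le\frac\theta{1-\theta}E[q(n-S)f(S+1)].\end{aligned}$$
With $f(x)=1\{x>y+1\}$ we obtain $(1-\theta)(y-1)\tilde P(S>y+1)\le\theta(n-y)\tilde P(S>y)$, which is (4). □

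For $1\le j\le n$ the equation $\mathcal Af_j(t)=H(j)-1\{t\ge j\}$, $0\le t\le n$, is solved by
$$(1-\theta)t\,b(t)f_j(t)=\begin{cases}H(j)G(t-1),&1\le t\le j,\\ G(j-1)H(t),&j\le t\le n.\end{cases}$$
For $1\le s\le n-1$ put
$$\kappa^{\pm}(s)=\frac{E[\pm(B-s)]_+}{\theta(1-\theta)s(n-s)b(s)}>0 .$$
The identity $E[(\mu-B)1\{B<s\}]=(1-\theta)sb(s)$ gives
$$f_j(s+1)-f_j(s)=\begin{cases}H(j)\kappa^-(s),&s<j,\\-G(j-1)\kappa^+(s),&s\ge j.\end{cases}\tag{5}$$
The standard bound for the binomial Stein equation (Ehm, 1991) says that these increments are at most $1/\sigma^2$ in absolute value. Hence (1) yields
$$|D(j)|\le\Lambda/\sigma^2,\qquad D(j)/\Lambda\ge A(j)-N(j),\tag{6}$$
where
$$A(j)=H(j)\tilde E[\kappa^-(J);J<j],\qquad N(j)=\tilde E[\kappa^+(J);J\ge j].$$
For each $i\ge1$, the ratio $b(s+i)/[s(n-s)b(s)]$ is nonincreasing in $s$. So $\kappa^+$ is nonincreasing, and by reflection $\kappa^-$ is nondecreasing.

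**Lemma 2.4:** If $\mu+100(\sigma+1)\le j\le n$, then $A(j)>0$ and $N(j)\le A(j)/4$. In particular $D(j)>0$.

**Proof:** Since $A(j)$ and $N(j)$ cannot both vanish, it suffices to prove the inequality. As $N(n)=0$, assume $j<n$. Put
$$\delta=j-\mu,\quad \ell=\min\{\lfloor\delta/10\rfloor,n-j\},\quad y=j-1-\ell,\quad \beta=\frac{b(y)}{b(j-1)},\quad \pi=\tilde P(S>j-1).$$
Then $y-\mu\ge\delta/2$ and $n-y\le3(n-j)$.

For $y\le i<n$ we have $b(i)/b(i+1)\ge1+\delta/[2\theta(n-y)]$. Thus $\beta\ge1+\ell\delta/[2\theta(n-y)]$. If $\ell=n-j$, this is at least $1+\delta/6$. Otherwise it is at least $1+\delta^2/(40\sigma^2)$, because $\theta(n-y)\le\sigma^2$. In both cases $\beta\ge4$.

Also $y(y-1)\ge\frac12(j-1)(j-2)$, so (4) gives $\tilde P(S>y)\ge\beta\pi/2$. Consequently
$$\tilde P(y\le J<j)\ge\tilde P(y<S\le j-1)\ge\beta\pi/4.$$
Using the monotonicity of $\kappa^-$ and $E(y-B)_+\ge y-\mu$, we get
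$$A(j)\ge\frac{H(j)\,\pi\,(y-\mu)}{4\theta(1-\theta)y(n-y)b(j-1)} .$$

Let $r=b(j)/b(j-1)$. Then $1-r\ge(\delta-1)/(\sigma^2+\delta)$, and (2) applied to $B$ gives $E(B-j)_+\le H(j)r/(1-r)$. Therefore
$$N(j)\le\pi\kappa^+(j)\le\frac{H(j)\,\pi}{(1-r)\theta(1-\theta)j(n-j)b(j-1)} .$$
Comparing the two bounds,
$$A(j)\ge\frac{\delta(\delta-1)}{24(\sigma^2+\delta)}N(j)\ge\frac{0.99}{24\times0.0101}N(j)\ge4N(j).\qquad\square$$

In the next two lemmas, $n$ and the distribution vary along a sequence. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\xi$ be a standard normal variable. For $z\neq0$ and $0\le\lambda<1$ define
$$\gamma_\lambda(z)=\frac1{1-\lambda}\int_\lambda^1\frac{z\,\phi(z/\sqrt\nu)}{2\nu^{3/2}}\,d\nu ,$$
and let $\gamma_1(z)=z\phi(z)/2$. Each $\gamma_\lambda$ is odd, and it is positive for $z>0$.

**Lemma 2.5:** If $\sigma\to\infty$, $\operatorname{Var}S/\sigma^2\to\lambda$ and $(j-\mu)/\sigma\to z\ne0$, then $\sigma^2D(j)/\Lambda\to\gamma_\lambda(z)$.

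**Proof:** Put $Y=(S-\mu)/\sigma$, $\eta_l=(X_l-\theta)/\sigma$ and $\chi(t)=\tilde Ee^{itY}$. By Lemma 2.1, uniformly for bounded $t$,
$$\Lambda\chi'(t)=i\sum_lE[\eta_le^{it\eta_l}]\,E[q_le^{it(Y-\eta_l)}]+O(\Lambda/\sigma).$$
Here $E[\eta_le^{it\eta_l}]=it\,E\eta_1^2\,(1+O(1/\sigma))$. By Lemma 2.1 again, $\sum_lE[q_le^{it(Y-\eta_l)}]=n\Lambda(\chi(t)+o(1))$. Thus $\chi'(t)=-\lambda t\chi(t)+o(1)$ with $\chi(0)=1$. It follows that under $\tilde P$ both $Y$ and $(J-\mu)/\sigma$ converge in law to $\sqrt\lambda\,\xi$.

Let $f(t)=\Phi(t\wedge z)[1-\Phi(t\vee z)]/\phi(t)$. If $(s-\mu)/\sigma\to t\ne z$, then (5) and the integral and local limit theorems for $B$ give $\sigma^2[f_j(s+1)-f_j(s)]\to f'(t)$. These quantities are bounded by $1$, and $\sqrt\lambda\,\xi$ has no atom at $z$. So (1) yields $\sigma^2D(j)/\Lambda\to Ef'(\sqrt\lambda\,\xi)$.

Now $f'(t)-tf(t)=1-\Phi(z)-1\{t>z\}$. For $0<\lambda<1$, integration by parts gives
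$$(1-\lambda)Ef'(\sqrt\lambda\,\xi)=\Phi(z/\sqrt\lambda)-\Phi(z)=(1-\lambda)\gamma_\lambda(z).$$
The cases $\lambda=0$ and $\lambda=1$ follow by continuity. □

**Lemma 2.6:** Let $w$ be a finite measure on the integers, varying along the sequence. Put $h(x)=\sum_{j\le x}w(j)$, and assume $h(n)>0$. Suppose that either

[1] $\sigma\to\infty$ and $h(\mu+101\sigma)\le o(1)\,h(\mu+103\sigma)$; or

[2] $n\to\infty$, $\mu$ is bounded, and $h(j)\le o(1)\,h(j+1)$ for each fixed $j\ge0$.

Then $\sum w(j)D(j)>0$ eventually.

**Proof:** Assume [1]. By Lemma 2.5 and a subsequence argument, there is $c>0$ such that eventually $D(j)\ge c\Lambda/\sigma^2$ for $\mu+101\sigma<j\le\mu+103\sigma$. By (6), the terms with $j\le\mu+103\sigma$ have sum at least $(c-o(1))h(\mu+103\sigma)\Lambda/\sigma^2$. By Lemma 2.4, $D(j)>0$ for the remaining $j\le n$, while $D(j)=0$ for $j>n$. Since $h(n)>0$, the whole sum is positive.

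Assume [2], and fix an integer $j_0$ that exceeds $\mu+100(\sigma+1)$ along the sequence. For $s\ge1$, the quantity $E(s-B)_+\ge b(0)$ is bounded away from zero. Once $\theta\le1/2$, (2) gives $E(B-s)_+\le e^{2\mu}H(s+1)$. Hence $\kappa^+(s)\le K H(s+1)\kappa^-(s)$ for a constant $K$, and so $\tilde P(J=s)\kappa^+(s)\le KA(s+1)$. Together with Lemma 2.4 at $j_0$, this gives
$$N(j)\le(K+1)\sum_{l=j+1}^{j_0}A(l),\qquad 1\le j<j_0 .$$
The assumption on $h$ gives $w(j)\le o(1)w(l)$ for $1\le j<l\le j_0$. By (6) and Lemma 2.4,
$$\sum_j w(j)D(j)\ge\left(\tfrac34-o(1)\right)\Lambda\sum_{j=1}^nw(j)A(j).$$
The right side is positive, because $h(j_0-1)<h(n)$ and $A>0$ on $[j_0,n]$. □

## 3 Indifference Zone Approach

Let $\theta_{[1]}\le\dots\le\theta_{[k]}$ be the ordered means. For $0<d<1$ let
$$\mathcal F'=\{F=(F_1,\dots,F_k):\ \theta_{[k]}-\theta_{[k-1]}\ge d\}.$$
A correct selection (CS) is the selection of the population with mean $\theta_{[k]}$.

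**Goal:** Among the procedures that maximize $\inf_{\mathcal F'}P_F(CS\mid R)$, find one that makes use of small variances.

Let $S_i$ be the total of the sample from $\Pi_i$. Let $U_1,\dots,U_k,V_1,\dots,V_k$ be uniform on $(0,1)$, independent of each other and of the data.

**Procedure $R_1$ (Gupta and Hande):** Replace each observation by an independent Bernoulli variable having that observation as its mean. Let $B_i$ be the resulting total for $\Pi_i$. Select the population with the largest $B_i+V_i$.

**Procedure $R^*$:** Put $T_i=\lfloor S_i+U_i\rfloor$. Select the population with the largest $T_i+V_i$.

The $V_i$ only break ties. The $B_i$ are independent binomial $(n,\theta_i)$ variables. Theorem 2.1 of Gupta and Hande (1990) states that
$$v(n,k,d):=\sup_R\inf_{\mathcal F'}P_F(CS\mid R)=\inf_{\mathcal F'}P_F(CS\mid R_1).\tag{7}$$
So the $P^*$-condition can be met if and only if $v(n,k,d)\ge P^*$.

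**Theorem 3.1:** Let $1/2<P^*<1$ and $0<d_0<1$. There are constants $C=C(P^*)$ and $n_0=n_0(P^*,d_0)$ with the following property for every $k\ge2$. Suppose that either

[A] $P_F(CS\mid R_1)\ge P^*$ and $n(\theta_{[k]}-\theta_{[k-1]})\ge2\log k+C$; or

[B] $d\le d_0$, $n\ge n_0$, $v(n,k,d)\ge P^*$ and $F\in\mathcal F'$.

Then
$$P_F(CS\mid R^*)\ge P_F(CS\mid R_1),$$
with equality if and only if every $F_i$ is binary. In particular, for $n,k,d$ as in [B], $R^*$ is maximin and $R_1$ is inadmissible on $\mathcal F'$.

**Proof:** The last assertion follows from the first and (7). Label the populations so that $\theta_1>\theta_2\ge\dots\ge\theta_k$, and put
$$\mu_l=n\theta_l,\qquad\sigma_l^2=n\theta_l(1-\theta_l),\qquad\Delta_l=\mu_1-\mu_l .$$
Let $b_l$ be the mass function of $B_l$.

Suppose that no $C$, or no $n_0$, has the stated property. Then there is a sequence of counterexamples with $\Delta_2-2\log k\to\infty$ in case [A], or with $n\to\infty$ in case [B]. All quantities, including $k$, may vary along the sequence. We pass to subsequences without further mention.

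*Preliminary reductions.* In both cases $P_F(CS\mid R_1)\ge P^*$. We claim that also
$$\Delta_2\to\infty,\qquad\sum_{l\ge2}P(B_l\ge n-j)\to0\quad\text{for each fixed }j\ge0.\tag{8}$$
In case [A] the sum is at most $2^j\sum_{l\ge2} E2^{-(n-B_l)}\le2^jke^{-\Delta_2/2}$, which proves the claim.

In case [B], $nd^2$ is bounded away from zero. Otherwise $P(B_1\ge B_2)\to1/2$ at $\theta_1=(1+d)/2$, $\theta_2=(1-d)/2$, contrary to $v\ge P^*$. Hence $\Delta_2\ge nd\to\infty$.

Let $\beta(\cdot\,;p)$ denote the binomial $(n,p)$ mass function. The sum in (8) is at most $(k-1)\sum_{s\le j}\beta(s;d)$, which is $o(1)(k-1)\beta(j+1;d)$. Fix $m$ so large that a Poisson variable with mean $m$ is at most $j+1$ with probability less than $1/2$. We have
$$\beta(j+1;d+m/n)\ge\beta(j+1;d)\Big(1-\frac m{n(1-d_0)}\Big)^n .$$
If (8) failed, we would therefore have $(k-1)\beta(j+1;d+m/n)\to\infty$. Consider the configuration with best mean $1-m/n$ and all other means $1-d-m/n$. With probability tending to one, some inferior total is at least $n-j-1$. The best total reaches this level with limiting probability less than $1/2$. This contradicts $v\ge P^*$, and (8) is proved.

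Let $P_i$ be the probability of a correct selection when the first $i$ populations are scored by $T_l+V_l$ and the rest by $B_l+V_l$. Thus $P_0$ belongs to $R_1$ and $P_k$ to $R^*$. If $F_i$ is binary, then $P_i=P_{i-1}$. So in each counterexample there is a first $i$ such that
$$F_i\text{ is not binary},\qquad P_i\le P_{i-1}.\tag{9}$$
For this $i$ we have $P_{i-1}\ge P^*$. We shall contradict (9).

Below, $D$ and $\Lambda$ refer to $\Pi_i$, and we may assume $\operatorname{Var}S_i/\sigma_i^2\to\lambda$. We shall use the bound
$$\omega_l:=\frac{\theta_l(1-\theta_1)}{\theta_1(1-\theta_l)}\le\frac{\sigma^2}{\sigma^2+\Delta_l}\qquad\text{for }\sigma=\sigma_1\text{ and for }\sigma=\sigma_l .\tag{10}$$
It holds because $1-\omega_l=\Delta_l/[n\theta_1(1-\theta_l)]$ and $n\theta_1(1-\theta_l)=\sigma_1^2+\theta_1\Delta_l=\sigma_l^2+(1-\theta_l)\Delta_l$.

*An inferior population, $i\ge2$.* Let $M'$ be the largest score among the populations other than $\Pi_1$ and $\Pi_i$, with $M'=-\infty$ if $k=2$. Put
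$$\mathcal E=\{T_1+V_1>M'\},\qquad W=\lceil T_1+V_1-V_i\rceil\in\{T_1,T_1+1\}.$$
A correct selection occurs when $\mathcal E$ holds and the total for $\Pi_i$ is less than $W$. Hence
$$P_i-P_{i-1}=\sum_jw(j)D(j),\qquad w(j)=P(W=j,\mathcal E).$$
Let $h$ be as in Lemma 2.6. We have $P(\mathcal E)\ge P^*$ and $h(n)\ge P(\mathcal E,V_1<V_i)>0$.

**Case 1: $\sigma_i$ is bounded.** Since $n-\mu_i\ge\Delta_2\to\infty$, the mean $\mu_i$ is bounded. Since $\mu_1\to\infty$, (3) gives $P(T_1=t)\le o(1)P(T_1=t+1)$ for each fixed $t$. Now
$$h(j)=\sum_{t\le j}P(T_1=t)\,P(M'<t+V_1<j+V_i).$$
The last probability does not decrease when $t$ and $j$ are both increased by one. Thus $h(j)\le o(1)h(j+1)$, and Lemma 2.6[2] contradicts (9).

**Case 2: $\sigma_i\to\infty$ and $\Delta_i/\sigma_i\to\infty$.** Let $t=\lfloor\mu_i+101\sigma_i\rfloor$ and $t'=\lfloor\mu_i+102\sigma_i\rfloor$. By (3), (10) and the local limit theorem,
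$$P(T_1\le t)\le\omega_i^{\,t'-t}\,\frac{b_i(t)}{b_i(t')}\,P(T_1\le t')=o(1)P(T_1\le t').$$
The function $\Gamma(s)=P(M'<s+V_1)$ is nondecreasing. Therefore
$$h(\mu_i+101\sigma_i)\le\Gamma(t)P(T_1\le t),\qquad h(\mu_i+103\sigma_i)\ge\Gamma(t)P(t<T_1\le t').$$
Lemma 2.6[1] contradicts (9).

**Case 3: $\sigma_i\to\infty$ and $\Delta_i/\sigma_i\to\delta<\infty$.** Here $\sigma_1/\sigma_i\to1$, because $|\sigma_1^2-\sigma_i^2|\le\Delta_i$. Since $P^*\le P(B_1\ge B_i)\to\Phi(\delta/\sqrt2)$, we have $\delta>0$. We may assume that $(T_1-\mu_i)/\sigma_i$ converges in law to $N(\delta,\lambda_1)$ for some $\lambda_1\in[0,1]$. We may also assume that $(M'-\mu_i)/\sigma_i$ converges in law on $[-\infty,\infty]$.

The distribution of $(W-\mu_i)/\sigma_i$ restricted to $\mathcal E$ then converges to a measure $\rho$ of mass at least $P^*$. If $\lambda_1=0$, then $\rho$ is concentrated at $\delta$. If $\lambda_1>0$, its density is the $N(\delta,\lambda_1)$ density times a nondecreasing function. This density is at least as large at $z>0$ as at $-z$, and strictly larger for large $z$. In either case $\rho\{0\}=0$, and Lemma 2.5 and (6) give
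$$\sigma_i^2(P_i-P_{i-1})/\Lambda\to\int\gamma_\lambda\,d\rho>0.$$
This contradicts (9).

*The best population, $i=1$.* Put
$$M=\max_{l\ge2}B_l,\qquad M^*=\max_{l\ge2}(B_l+V_l),\qquad W=\lceil M^*-V_1\rceil\in\{M,M+1\}.$$
Then $P_1-P_0=-ED(W)$. The function $D$ of the reflected population is $j\mapsto-D(n+1-j)$. So we may apply Lemma 2.6 to that population, whose total has mean $n-\mu_1$, with $w(j)=P(W=n+1-j)$. For integers $j$ we then have $h(j)=P(M^*>n-j+V_1)$, and $h(n)>0$.

**Case 4: $\sigma_1$ is bounded.** Since $\mu_1\to\infty$, the difference $n-\mu_1$ is bounded. Fix $j$. By (8), uniformly for $y\ge n-j-1$,
$$P(M^*>y)=(1+o(1))\sum_{l\ge2}P(B_l+V_l>y).$$
Since $n(1-\theta_l)\ge\Delta_2\to\infty$, we have $b_l(t+1)\le o(1)b_l(t)$ uniformly in $l\ge2$ and $t\ge n-j-1$. Hence $h(j)\le o(1)h(j+1)$, and Lemma 2.6[2] contradicts (9).

**Case 5: $\sigma_1\to\infty$.** Put $\pi_l(t)=P(B_l\ge\mu_1+\sigma_1t)$, with $\pi_l=0$ and $\Delta_l=\infty$ for $l>k$. By a diagonal argument, $\Delta_l/\sigma_1\to\delta_l\in[0,\infty]$ for each $l\ge2$, and $\delta_l$ is nondecreasing in $l$. We have $1-\pi_l(t)\to\Phi(t+\delta_l)$. For $\delta_l=\infty$ this follows from Chebyshev's inequality and $\sigma_l^2\le\sigma_1^2+\Delta_l$.

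By Helly's theorem,
$$P(M<\mu_1+\sigma_1t)=\prod_{l\ge2}(1-\pi_l(t))\to Q(t)$$
at the continuity points of a nondecreasing function $Q$. Moreover $EQ(\xi)=\lim P_0>1/2$. Since $Q(t)\le\prod_{l\ge2}\Phi(t+\delta_l)$, it follows that $\delta_l\to\infty$.

For fixed $t<t'$ and $K>0$, (2), (10) and the local limit theorem for $B_1$ give
$$\pi_l(t')\le\Big(e^{-K(t'-t)}\frac{\phi(t')}{\phi(t)}+o(1)\Big)\pi_l(t),\tag{11}$$
uniformly over all $l$ with $\Delta_l\ge K\sigma_1$.

Let $t<t'$ be continuity points with $Q(t)>0$, and let $0<\epsilon<1$. By (11) there is an $m$ such that eventually, for all $l>m$,
$$1-\pi_l(t')\ge1-\epsilon\pi_l(t)\ge(1-\pi_l(t))^\epsilon .$$
Therefore $Q(t')\ge Q(t)^\epsilon\prod_{l\ge2}\Phi(t'+\delta_l)$. Letting $\epsilon\to0$, we find that at continuity points
$$Q(t)=1\{t>t_0\}\prod_{l\ge2}\Phi(t+\delta_l),\qquad t_0=\inf\{t:Q(t)>0\}.\tag{12}$$
Since $EQ(\xi)>1/2$, we have $-\infty\le t_0<0$.

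Suppose first that $\delta_2=\infty$ and $t_0=-\infty$. Then $Q\equiv1$, so that $P(M\ge\mu_1+\sigma_1t)=(1+o(1))\sum\pi_l(t)$ for each $t$. As $K$ in (11) is now arbitrary,
$$h(n-\mu_1+101\sigma_1)\le P(M\ge\mu_1-101\sigma_1)\le o(1)P(M\ge\mu_1-102\sigma_1)\le o(1)\,h(n-\mu_1+103\sigma_1).$$
Lemma 2.6[1] contradicts (9).

Otherwise $Q$ is a proper distribution function with no atom at $0$. Lemma 2.5 and (6) give
$$\sigma_1^2(P_1-P_0)/\Lambda\to-\int\gamma_\lambda\,dQ .$$
Let $u(\nu,t)=EQ(t+\sqrt\nu\,\xi)=\int\Phi((t-z)/\sqrt\nu)\,dQ(z)$. Then $\int\gamma_\lambda\,dQ$ is the average of $\partial_\nu u(\nu,0)$ over $\nu\in[\lambda,1]$, or its value at $1$ if $\lambda=1$. It remains to show that this derivative is negative on $(0,1]$.

We use the inequality of Ehrhard (1983). For a standard Gaussian measure $\mathsf N$, convex sets $K_0,K_1$ and $0<s<1$, it states that
$$\Phi^{-1}\big(\mathsf N(sK_1+(1-s)K_0)\big)\ge s\,\Phi^{-1}(\mathsf N(K_1))+(1-s)\,\Phi^{-1}(\mathsf N(K_0)).$$
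By (12), $u(\nu,t)$ is the limit, as $m\to\infty$, of the probability that
$$t_0<t+\sqrt\nu\,\xi,\qquad \xi_l-\delta_l<t+\sqrt\nu\,\xi\quad(2\le l\le m),$$
where $\xi,\xi_2,\xi_3,\dots$ are independent standard normal variables. These constraints are jointly linear in $t$ and the normal variables. Hence $\psi=\Phi^{-1}(u)$ is concave in $t$. It is also smooth, with $\psi_t>0$. The heat equation gives
$$2\,\partial_\nu u=\partial_t^2u=\phi(\psi)(\psi_{tt}-\psi\psi_t^2),$$
which is negative wherever $u>1/2$. Since $u(1,0)>1/2$, the function $u(\nu,0)$ stays above $1/2$ as $\nu$ decreases from $1$. So $\partial_\nu u(\nu,0)<0$ on $(0,1]$, which contradicts (9). This completes the proof of the theorem. □

**Remark 3.1:** For fixed $n$, we have $\limsup_{d\to0}\sup_kv(n,k,d)\le1/2$. So when $d$ is below a bound depending only on $P^*$, the condition $v\ge P^*$ already forces $n\ge n_0$. For such $d$ and every $k$, the procedure $R^*$ is maximin at every sample size at which the $P^*$-condition can be met. In particular, the sample sizes for binomial selection remain the smallest possible, and they are valid for $R^*$.

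The next two theorems concern the model in which every distribution on $[0,1]$ can occur. The first shows that the level $1/2$ cannot be lowered. Let $M_k$ be the maximum of $k-1$ independent standard normal variables, independent of $\xi$.

**Theorem 3.2:** For every $0<P^*<1/2$ there are $k$ and $\delta>0$ such that, with $d=\delta/(2\sqrt n)$ and all large $n$,
$$\inf_{\mathcal F'}P_F(CS\mid R^*)<P^*<v(n,k,d).$$

**Proof:** Choose $\eta>0$ with $\Phi(-\eta)>P^*$, and put $\delta=\sqrt{2\log k}-\eta$. Since $M_k-\sqrt{2\log k}\to0$ in probability, we can fix $k$ so that $\delta>0$ and
$$P(M_k<\delta)<P^*<P(M_k<\delta+\xi).$$

By monotonicity and (7), $v$ is attained at means of the form $(\theta+d,\theta,\dots,\theta)$. For these, $nd/\sqrt{n\theta(1-\theta)}\ge\delta$. If this ratio tends to $\delta'<\infty$, then $v\to P(M_k<\delta'+\xi)$. If it tends to infinity, then $v\to1$ by Chebyshev's inequality. Hence $\liminf v>P^*$.

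Now let $F_1$ be degenerate at $1/2+d$, and let the other populations be binary with mean $1/2$. Then $P_F(CS\mid R^*)\to P(M_k<\delta)<P^*$. □

The procedure $R^*$ retains some randomization. In general this cannot be avoided.

**Theorem 3.3:** Let $k=2$, $n\ge2$ and $0<d<1$. No procedure whose selection probabilities take only finitely many values is maximin. This applies to the sample mean rule and to the non-randomized rule $R_2$ of Gupta and Hande, with ties broken evenly.

**Proof:** By Eaton and Gleser (1989), $v$ is attained at $(p+d,p)$ with $p=(1-d)/2$. Suppose that $R$ is maximin and takes finitely many values. Give $\Pi_1$ the support $\{\epsilon,1\}$ and $\Pi_2$ the support $\{0,1\}$, and code $\epsilon$ as $0$. Along some sequence $\epsilon\to0$, the rule $R$ induces one and the same rule $R'$ on binary samples.

The rule $R'$ has probability of a correct selection at least $v$ when the success probabilities differ by more than $d$. By continuity the same holds when they differ by $d$. Under the uniform prior on $(p+d,p)$ and $(p,p+d)$, the Bayes value is $v$. Hence $R'$ is Bayes, attains exactly $v$ at both points, and selects the larger count whenever the counts differ.

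Let $\Gamma(t)$ be the probability that $R'$ selects $\Pi_1$, given that its count is $t$, when the count $B_2$ of $\Pi_2$ is binomial $(n,p)$. Then $P(B_2<t)\le\Gamma(t)\le P(B_2\le t)$. So $\Gamma$ is nondecreasing, and it is not constant because $n\ge2$.

Finally, let $F_1$ put mass $(p+d-\epsilon)/(1-\epsilon)<p+d$ at $1$ and the rest at $\epsilon$. Its mean is $p+d$, but the probability of a correct selection is less than $v$. This is a contradiction. □

## 4 Applications and Examples

**Example 4.1:** Suppose that all populations are degenerate and $n(\theta_{[k]}-\theta_{[k-1]})\ge2$. Then $R^*$ selects correctly with probability one, whereas $R_1$ performs exactly as it does for binary populations with the same means.

**Example 4.2:** Pointwise dominance requires some condition beyond $P_F(CS\mid R_1)>1/2$. Let $k=n=2$, let $F_1$ be degenerate at $0.9$, and let $F_2$ be binary with mean $0.6$. Given a total of $0$, $1$ or $2$ for $\Pi_1$, the probability of a correct selection is $0.08$, $0.40$ or $0.82$. The distributions of $B_1$ and $T_1$ are $(0.01,0.18,0.81)$ and $(0,0.2,0.8)$. Thus
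$$P_F(CS\mid R_1)=0.737,\qquad P_F(CS\mid R^*)=0.736 .$$

### 4.1 Asymptotic Relative Efficiency

Fix $k$ and $P^*\in(1/k,1)$. Let $F_2=\dots=F_k$ be a distribution on $[0,1-\eta]$, where $\eta>0$, with mean $\theta$ and variance $\tau^2>0$. Let $F_1$ be its translate by $d\le\eta$. Let $n(R,d)$ be the least sample size for which $P_F(CS\mid R)\ge P^*$, and define $x$ by $P(M_k<x+\xi)=P^*$.

For fixed $n$, both procedures select correctly with probability tending to $1/k$ as $d\to0$. Thus both sample sizes tend to infinity. If $n\to\infty$, $d\to0$ and $d\sqrt n\to y\in[0,\infty]$, the central limit theorem gives
$$P_F(CS\mid R^*)\to P(M_k<y/\tau+\xi),\qquad P_F(CS\mid R_1)\to P\big(M_k<y/\sqrt{\theta(1-\theta)}+\xi\big).$$
Hence $d^2n(R^*,d)\to x^2\tau^2$ and $d^2n(R_1,d)\to x^2\theta(1-\theta)$, so that
$$ARE(R^*,R_1)=\lim_{d\to0}\frac{n(R_1,d)}{n(R^*,d)}=\frac{\theta(1-\theta)}{\tau^2}.$$
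This is also the efficiency of the sample mean rule relative to $R_1$. It equals $12$ for the uniform distribution on $[1/4,3/4]$, and it is unbounded as $\tau\to0$ with $\theta$ fixed. For $P^*>1/2$ and small $d$, Remark 3.1 shows that $R^*$ obtains this gain with no loss in the exact worst-case guarantee.
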